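# THE SLICES OF THE REGION OF WEIGHTED ANALYTIC CENTERS FOR LINEAR MATRIX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $\mathcal W\subseteq\mathbb R^n$ be the region of weighted analytic centers of $q>n$ linear matrix inequalities (LMIs) of any sizes. Assume that the feasible region is nonempty and bounded, and that the barrier gradients span $\mathbb R^n$ at each of its points. Pressman and Jibrin exhibited nonconvex slices of such a region. We prove that a subset of $\mathbb R^d$ is an affine slice of some $\mathcal W$ if and only if it is bounded, open and semialgebraic, and that $n\le(d+1)(2d+1)$ variables always suffice.

When $q=n+1$, the slices are exactly the bounded basic open sets. Each of these occurs with $n=2d$ and only one nonlinear constraint. The number $2d$ is optimal for every $d\ge2$: we construct a bounded basic open set that is not a slice in fewer variables, whatever the number and sizes of the constraints. We also show that linear constraints and one diagonal $3\times3$ LMI can make $\mathcal W$ meet a line in $2^{n-3}$ intervals.

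*Key words and phrases:* Weighted analytic center, LMI, semialgebraic set, universality, stability index.

*2020 Mathematics Subject Classification.* 90C22, 90C25, 90C29, 14P10.

## 1. INTRODUCTION

Weighted analytic centers are the points followed by many interior point methods. For a bounded system of linear inequalities, every interior point is such a center. Pressman and Jibrin [11] showed that this fails for LMIs. They described the region $\mathcal W$ of weighted analytic centers by real algebraic varieties, and computed planar slices of an example with three variables and four constraints to show that $\mathcal W$ need not be convex. Jibrin and Swift [9] studied the boundary of $\mathcal W$ and gave further examples of its topological behavior.

The region consists of Pareto optimal points of the convex barrier functions. Pareto sets of strongly convex problems are curved simplices under a rank condition [6], while general smooth convex functions can have very irregular regularization and central paths [3]. These results do not say which shapes the rigid class of log-determinant barriers can produce. We answer this question for slices. To our knowledge, no characterization of the slices and no bound on the number of variables they require was known.

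Consider the constraints

$$A^{(j)}(z):=A^{(j)}_0+\sum_{i=1}^n z_iA^{(j)}_i\succ0,\qquad j=1,\dots,q, \tag{1.1}$$

with real symmetric coefficients, and let $\mathcal R\subseteq\mathbb R^n$ be their feasible region. Write $A\bullet B=\operatorname{Tr}(A^TB)$. Let $M(z)$ be the $n\times q$ matrix whose $j$th column is $\nabla\log\det A^{(j)}(z)$, so that $M_{ij}(z)=A^{(j)}(z)^{-1}\bullet A_i^{(j)}$. A *weighted analytic center* is a minimizer over $\mathcal R$ of the convex function $-\sum_j\omega_j\log\det A^{(j)}(z)$ for some $\omega>0$. Vector inequalities are read entrywise. Thus

$$\mathcal W=\{z\in\mathcal R: M(z)\omega=0\text{ for some }\omega>0\}. \tag{1.2}$$

**Assumption 1.1.** As in [11], $\mathcal R$ is nonempty and bounded, $q>n$, and $M(z)$ has rank $n$ for all $z\in\mathcal R$.

**Definition 1.1.** A set $S\subseteq\mathbb R^d$, $d\ge1$, is a *slice* of $\mathcal W$ if $S=\iota^{-1}(\mathcal W)$ for an injective affine map $\iota:\mathbb R^d\to\mathbb R^n$.

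An affine change of variables carries weighted analytic centers to weighted analytic centers. We may therefore write $z=(x,t)\in\mathbb R^d\times\mathbb R^k$ and take $\iota(x)=(x,0)$.

**Definition 1.2.** A set is *basic open* if it has the form $\{x:p_1(x)>0,\dots,p_l(x)>0\}$ with real polynomials $p_i$. It is *semialgebraic* if it is a finite Boolean combination of such sets.

In Section 2 we work under Assumption 1.1. We show that the slices with $q=n+1$ are the bounded basic open sets, and that $2d$ variables suffice for them (Theorem 2.4). We then show that the slices with $q$ unrestricted are all the bounded open semialgebraic sets (Theorem 2.7). These are equalities of sets, with no approximation or homeomorphism involved.

In Section 3 we prove that $2d$ cannot be lowered when $d\ge2$, even if Assumption 1.1 is dropped (Theorem 3.5). The sign counting there is the classical fan argument of real algebraic geometry [2, 4]. The new step is to find a thin horn in which the components of the gradients along the slice are of no help in defining a set. Section 4 gives an exponentially nonconvex example with very small matrices.

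We use two theorems of the alternative [10], both valid over any ordered field. By *Stiemke's theorem*, $M\omega=0$ has a solution $\omega>0$ if and only if no $s$ satisfies $s^TM\ge0$, $s^TM\ne0$. By *Ville's theorem*, $V\omega>0$ has a solution $\omega>0$ if and only if no $y\ge0$, $y\neq0$, satisfies $y^TV\le0$.

## 2. THE SLICES OF $\mathcal W$

**2.1. Necessary conditions and a construction.**

**Lemma 2.1.** *Under Assumption 1.1, every slice of $\mathcal W$ is bounded, open and semialgebraic. If $q=n+1$, it is basic open.*

*Proof.* It suffices to treat $\mathcal W$ itself. It is bounded, and it is semialgebraic by (1.2) and the Tarski–Seidenberg theorem. Since $M$ has rank $n$, a point $z\in\mathcal R$ lies in $\mathcal W$ exactly when the convex hull of the columns of $M(z)$ has $0$ in its interior. This is an open condition.

Let $q=n+1$. Multiplying the $j$th column of $M$ by $\det A^{(j)}>0$ gives a polynomial matrix. Its kernel is spanned by the vector $(\Delta_1,\dots,\Delta_q)$ of its signed maximal minors. Hence $\mathcal W=\{z\in\mathcal R:\Delta_1\Delta_j>0,\ 2\le j\le q\}$. The set $\mathcal R$ is defined by the positivity of leading principal minors. ☐

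The next lemma is in the spirit of realization theory, where polynomials are recovered from inverses of linear pencils [7]. Our pencil must be positive definite on a given box. We obtain it from the standard creation operators on a truncated Fock space. Put $Q=(-r,r)^d$, where $r>0$ is arbitrary.

**Lemma 2.2.** *For each $N\ge1$ there are a symmetric affine pencil $L(x)$, positive definite on $\overline Q$, and a function $\kappa>0$ on $\overline Q$ with the following property. For every polynomial $p$ of degree at most $N$, some constant symmetric matrix $B$ satisfies*

$$L(x)^{-1}\bullet B=\kappa(x)p(x),\qquad x\in\overline Q .$$

*Proof.* Let $\xi=(1,x_1,\dots,x_d)$. On the Euclidean space $\bigoplus_{l=0}^N(\mathbb R^{d+1})^{\otimes l}$, define $T(x)v=\xi\otimes v$ on the summands with $l<N$, and $T(x)=0$ on the last summand. Then $T$ is affine in $x$ and $\|T\|\le|\xi|$. Set $L=cI-T-T^T$, where $c>2\max_{\overline Q}|\xi|$.

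The orthonormal vectors $e_l=\xi^{\otimes l}/|\xi|^l$, $0\le l\le N$, span an invariant subspace of $L(x)$. On it, $L(x)$ acts as the positive definite tridiagonal matrix $J$ with diagonal entries $c$ and adjacent entries $-|\xi|$. The corner entry of $J^{-1}$ is $|\xi|^N/\det J$. Therefore the component of $L(x)^{-1}e_0$ in the last summand is $\xi^{\otimes N}/\det J$.

Every monomial of degree at most $N$ is an entry of $\xi^{\otimes N}$. So $p(x)=w^T\xi^{\otimes N}$ for a constant vector $w$ in the last summand. The vector $e_0$ is also constant. Take $B=\frac12(we_0^T+e_0w^T)$ and $\kappa=1/\det J$. ☐

**Proposition 2.3.** *Let $V(x)$ be a $k\times l$ polynomial matrix, $k,l\ge1$. There is a system in $n=d+k$ variables, made of $n$ linear constraints and $l$ further LMIs, which satisfies Assumption 1.1, has $\mathcal R=Q\times(-1,1)^k$, and has the slice*

$$\{x:(x,0)\in\mathcal W\}=\{x\in Q: V(x)\omega>0\text{ for some }\omega>0\}.$$

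*Proof.* Choose $L$, $\kappa$ and $B_{aj}$ by Lemma 2.2 so that $L^{-1}\bullet B_{aj}=\kappa V_{aj}$. The linear constraints are $r+x_i>0$ and $1+t_a>0$. For $1\le j\le l$, let $A^{(j)}(x,t)$ be block diagonal with the blocks

$$L(x)-\varepsilon\sum_{a=1}^kt_aB_{aj},\qquad (r-x_i)I_\mu\ \ (1\le i\le d),\qquad 1+t_a,\ \ 1-t_a\ \ (1\le a\le k).$$

Take $\varepsilon>0$ so small that the first block is positive definite on $\overline Q\times[-1,1]^k$. Then $\mathcal R$ is as stated. The columns of $M$ belonging to the linear constraints are positive multiples of the $n$ unit vectors, so Assumption 1.1 holds.

At $t=0$ we have

$$\frac{\partial\log\det A^{(j)}}{\partial x_i}=\frac{\partial\log\det L}{\partial x_i}-\frac{\mu}{r-x_i},\qquad \frac{\partial\log\det A^{(j)}}{\partial t_a}=-\varepsilon\kappa V_{aj}.$$

Take the integer $\mu$ so large that the first expression is negative on $Q$ for all $i$. By (1.2), $(x,0)\in\mathcal W$ if and only if some positive combination of these $l$ gradients has all its entries negative. The $x$-entries are always negative, and the $t$-entries are negative exactly when $V(x)\omega>0$. ☐

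**2.2. Systems with $n+1$ constraints.** The theorem of Bröcker and Scheiderer [4, 12] (see also [2, Section 6.5]) states that every basic open subset of $\mathbb R^d$ can be defined by $d$ strict polynomial inequalities.

**Theorem 2.4.** *For $S\subseteq\mathbb R^d$ the following are equivalent:*

[a] *$S$ is bounded and basic open;*

[b] *$S$ is a slice of $\mathcal W$ for a system satisfying Assumption 1.1 with $q=n+1$;*

[c] *statement* [b] *holds with $n=2d$, with $\mathcal R$ a box, and with all constraints but one linear.*

*Proof.* Clearly [c] implies [b], and [b] implies [a] by Lemma 2.1. Given [a], write $S=\{p_1>0,\dots,p_d>0\}$ and choose $Q\supseteq S$. Apply Proposition 2.3 to the single column $V=(p_1,\dots,p_d)^T$. ☐

**Example 2.1.** With $k=l=1$, every bounded set $\{p>0\}$ is a hyperplane slice. Take any finite family of circles in the plane, with centers $c_i$ and radii $r_i$, and let $p=-\prod_i(|x-c_i|^2-r_i^2)$. The slice consists of the points off the circles that are enclosed by an odd number of them. So any finite pattern of components, holes and islands occurs with $n=3$ and $q=4$, the values used in [11, Example 3.2].

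**2.3. General open semialgebraic sets.** We next show that once the signs of $O(d^2)$ polynomials are known, membership in an open semialgebraic set can be certified by one more inequality.

**Lemma 2.5.** *Let $Y\subseteq\mathbb R^d$ be a real algebraic set of dimension $e$, and let $S\subseteq\mathbb R^d$ be semialgebraic. There are polynomials $b_1,\dots,b_{4e}$, polynomials $p_\sigma$ for $\sigma\in\{\pm1\}^{4e}$, and an algebraic set $Y'\subset Y$ of smaller dimension, such that the sets*

$$\{x\in Y:\ \sigma_ib_i(x)>0\text{ for all }i,\ \ p_\sigma(x)>0\} \tag{2.1}$$

*lie in $S$ and cover $(S\cap Y)\setminus Y'$.*

*Proof.* If $e=0$, use interpolation and $Y'=\emptyset$. Let $e\ge1$.

*Step 1: a smooth model.* By resolution of singularities [8], the union of the $e$-dimensional components of $Y$ is birational to a disjoint union $X$ of smooth projective varieties over $\mathbb R$. We can arrange that, on each component of $X$, each polynomial in a fixed description of $S$ either vanishes identically or has its zeros and poles in one simple normal crossing divisor.

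Blow up the points where $e$ components of this divisor meet, then the strict transforms of the curves where $e-1$ meet, and so on down to codimension two. The original components become disjoint, and each of the $e-1$ rounds adds a smooth exceptional divisor. So we may assume that the normal crossing divisor is $D_1\cup\dots\cup D_e$, with each $D_c$ smooth, though possibly empty or disconnected.

*Step 2: the functions $b_i$.* Let $\operatorname{wt}$ count nonzero entries. There is a $4e\times e$ matrix $a$ over $\mathbb F_2$ such that

$$\operatorname{wt}(v)+\operatorname{wt}(av)>e\quad\text{for all }0\ne v\in\mathbb F_2^e. \tag{2.2}$$

Indeed, for a uniformly random $a$ and $v\neq 0$, each equation $av=v'$ has probability $16^{-e}$. The number of pairs $(v,v')$ of total weight at most $e$ is at most $4^e(5/4)^{5e}<16^e$.

Regard the entries of $a$ as the integers $0$ and $1$. Choose a divisor $H$ such that every $2H-\sum_ca_{ic}D_c$ is very ample, and successively choose general real members $G_i$ of these linear systems. Then no point lies on more than $e$ of the divisors $D_c$ and $G_i$. Let $b_i$ be a real rational function with divisor $\sum_ca_{ic}D_c+G_i-2H$. Let $X^\circ$ be the set of real points of a dense Zariski open subset of $X$ which avoids all these divisors, including $H$, and on which the birational map is an isomorphism. We identify $X^\circ$ with a subset of $Y$.

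*Step 3: the signs of the $b_i$ decide membership locally.* Let $P\in X(\mathbb R)$, let $C=\{c:P\in D_c\}$, and let $u_c$ be a local equation of $D_c$ for $c\in C$. If $P\notin G_i$, then on $X^\circ$ near $P$ the sign of $b_i$ is a fixed sign times the sign of $\prod_{c\in C}u_c^{a_{ic}}$.

Take two points of $X^\circ$ near $P$ at which $(b_1,\dots,b_{4e})$ has the same sign vector. Let $v$ be the indicator vector of those $c\in C$ for which $u_c$ has different signs at the two points. Then $(av)_i=0$ whenever $P\notin G_i$. Hence $\operatorname{wt}(av)\le e-|C|\le e-\operatorname{wt}(v)$, and (2.2) gives $v=0$. Near $P$, each polynomial describing $S$ is either zero or a unit times a Laurent monomial in the $u_c$. So the two points are both in $S$ or both outside $S$.

*Step 4: separation.* Let $X_\sigma=\{x\in X^\circ:\sigma_ib_i(x)>0\text{ for all }i\}$. By Step 3, the sets $X_\sigma\cap S$ and $X_\sigma\setminus S$ have disjoint closures in the compact space $X(\mathbb R)$. In projective coordinates $\zeta$, the regular functions $\zeta_i\zeta_j/|\zeta|^2$ separate the points of $X(\mathbb R)$. The Stone–Weierstrass theorem therefore gives a rational function $p_\sigma$ that is positive on the first set and negative on the second.

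Write each $b_i$ and $p_\sigma$ as a quotient of polynomials whose denominator vanishes identically on no $e$-dimensional component of $Y$. Replace it by the product of its numerator and denominator. The zeros of the denominators in $Y$ and the set $Y\setminus X^\circ$ lie in an algebraic set $Y'\subset Y$ of smaller dimension. Finally, multiply each $p_\sigma$ by a nonnegative polynomial with zero set $Y'$. ☐

**Lemma 2.6.** *Let $S\subseteq Q$ be open and semialgebraic. There are polynomials $b_1,\dots,b_m$, with $m\le2d(d+1)$, such that $S$ is a finite union of sets*

$$S_\nu=\{x\in Q:\ \sigma_i^\nu b_i(x)>0\text{ for }i\in I_\nu,\ \ p_\nu(x)>0\},$$

*where $I_\nu\subseteq\{1,\dots,m\}$, $\sigma_i^\nu=\pm1$, and $p_\nu$ is a polynomial.*

*Proof.* Apply Lemma 2.5 to $Y=\mathbb R^d$, then to $Y'$, and so on. This uses at most $4(d+\dots+1)=2d(d+1)$ polynomials $b_i$, and writes $S$ as a finite union of sets (2.1). It remains to enlarge each such set, within $S$, to a set of the form $S_\nu$.

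Fix one set (2.1). Let $h\ge0$ be a polynomial with zero set $Y$, and put $g=p_\sigma\prod_ib_i^2$, using the $b_i$ that belong to $Y$. On the compact semialgebraic set

$$F=\{x\in\overline Q\setminus S:\ \sigma_ib_i\ge0\text{ for these }i,\ \ p_\sigma\ge0\},$$

$h=0$ implies $g=0$. Łojasiewicz's inequality [2, Corollary 2.6.7] then gives $g^N\le Ch$ on $F$ for some $C>0$ and some $N$, which we may take odd. Put $p_\nu=g^N-Ch$ and keep the sign conditions on the $b_i$. The resulting set $S_\nu$ contains (2.1). At a point of $S_\nu$ we have $g^N>Ch\ge0$, so $p_\sigma>0$ and the point is not in $F$. Hence it is in $S$. ☐

**Theorem 2.7.** *A set $S\subseteq\mathbb R^d$ is a slice of $\mathcal W$ for some system satisfying Assumption 1.1 if and only if it is bounded, open and semialgebraic. The system can be chosen with $n\le(d+1)(2d+1)$ and with $\mathcal R$ a box.*

*Proof.* Necessity is Lemma 2.1. For sufficiency, choose $Q\supseteq S$, apply Lemma 2.6, and let $\beta>0$ exceed every $p_\nu$ on $Q$. For $x\in Q$, consider the following linear inequalities in $y=(y_0,\dots,y_m)\ge0$:

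$$y_i\le2y_0,\qquad b_i(x)y_i\ge0,\qquad b_i(x)(y_i-2y_0)\ge0\qquad(1\le i\le m), \tag{2.3}$$

$$p_\nu(x)y_0\le\beta\sum_{i\in I_\nu}\bigl(y_0-\sigma_i^\nu(y_i-y_0)\bigr)\qquad\text{for all }\nu. \tag{2.4}$$

Suppose $x\notin S$. Then $y_0=1$, $y_i=1+\operatorname{sign}b_i(x)$ satisfies (2.3). Each sum in (2.4) is a nonnegative integer. If it is zero, the sign conditions of $S_\nu$ hold, so $p_\nu(x)\le0$. Thus (2.4) holds as well.

Suppose $x\in S_\nu$. Then (2.3) forces $y_i=(1+\sigma_i^\nu)y_0$ for $i\in I_\nu$. The corresponding sum in (2.4) vanishes, so $y_0=0$, and then $y=0$.

Write (2.3) and (2.4) as $y^TV(x)\le0$. By Ville's theorem, $S=\{x\in Q:V(x)\omega>0\text{ for some }\omega>0\}$. Proposition 2.3 applies with $n=d+m+1\le(d+1)(2d+1)$. ☐

## 3. A LOWER BOUND ON THE NUMBER OF VARIABLES

Throughout this section $d\ge2$, and Assumption 1.1 is not imposed.

A *relation* of vectors $g_j$ over an ordered field is a vector $\omega$ with $\sum_j\omega_jg_j=0$. A *positive circuit* is a minimal linearly dependent set of indices whose relation, unique up to scale, can be taken positive on that set. We use the standard fact that every nonnegative relation is a nonnegative combination of the relations of positive circuits. We call a family *balanced* if it has a relation $\omega>0$.

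**3.1. A horn on which the positive circuits are constant.** Put

$$D=d^d,\qquad w_1=(D+1)^{d-1},\qquad w_i=w_1+(D+1)^{i-2}\quad(2\le i\le d).$$

Then $w_2=w_1+1$ and $w_1\le w_i<2w_1$. Distinct monomials $x^\alpha$ of degree at most $D$ have distinct weights $w\cdot\alpha$, because the digits of $w\cdot\alpha$ in base $D+1$ are $\alpha_2,\dots,\alpha_d,|\alpha|$. Define the connected set

$$U_\delta=\{(\tau^{w_1}\theta_1,\dots,\tau^{w_d}\theta_d):\ 0<\tau<\delta,\ \ \tfrac12\le\theta_i\le2\}.$$

Consider any system (1.1) in the variables $(x,t)$ with $(0,0)\in\mathcal R$. Define

$$g_j(x)=-\nabla_x\log\det A^{(j)}(x,0),\qquad E_j=\Bigl\{s\in\mathbb R^d:\sum_{i=1}^ds_iA_i^{(j)}=0\Bigr\}^{\perp},\qquad E_I=\sum_{j\in I}E_j .$$

Then $g_j(x)\in E_j$. The derivative $H_j$ of $g_j$ at $0$ is symmetric and satisfies

$$s^TH_js=\Bigl\|(A_0^{(j)})^{-1/2}\Bigl(\sum_{i=1}^ds_iA_i^{(j)}\Bigr)(A_0^{(j)})^{-1/2}\Bigr\|_F^2 .$$

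So $H_j\succeq0$, and its range is $E_j$.

The $H_j$ may be singular and the weights may have very different sizes. We handle both difficulties with the following known bound; see [5] for extensions to sums of semidefinite matrices.

**Theorem 3.1.** *(Dikin; Stewart [13]; Todd [14]) If a matrix $C$ has full column rank, then $(C^T\Omega C)^{-1}C^T\Omega$ is bounded uniformly over all positive definite diagonal matrices $\Omega$.*

**Lemma 3.2.** *There is $\delta>0$, depending on the system, such that $U_\delta\times\{0\}\subseteq\mathcal R$ and the following holds. If $x\in U_\delta$, $I\neq\emptyset$, and $(g_j(x))_{j\in I}$ is balanced, then $|I|>\dim E_I$.*

*Proof.* There are finitely many index sets. So it suffices to fix $I$ with $1\le|I|\le e:=\dim E_I$ and exclude it for small $\delta$. All sums below run over $I$.

*Step 1: the linearized equation.* For $\omega>0$, the operator $H(\omega)=\sum\omega_jH_j$ is invertible on $E_I$. Its inverse and determinant are taken on that space. Let $\pi$ be the orthogonal projection onto $E_I$. Every solution $\bar x$ of

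$$\sum\omega_j\bigl(g_j(0)+H_j\bar x\bigr)=0 \tag{3.1}$$

satisfies $\pi\bar x=\psi(\omega):=-H(\omega)^{-1}\sum\omega_jg_j(0)$.

Let $P$ be a polynomial on $E_I$ of degree at most $D$. By Cramer's rule, $(\det H(\omega))^DP(\psi(\omega))$ is a form of degree $De$ in at most $e$ variables, and it depends linearly on $P$. Since $D\ge e^e$,

$$\binom{De+e-1}{e-1}\le e^{e-1}\binom{D+e-1}{e-1}<\binom{D+e}{e}.$$

Hence this form vanishes for some $P\ne0$. Then $P_I=P\circ\pi$ is a nonzero polynomial of degree at most $D$ that vanishes at every solution of (3.1), for every $\omega>0$.

*Step 2: a uniform error bound.* The Taylor remainder of $g_j$ lies in $E_j$, so

$$g_j(x)=g_j(0)+H_jx+H_jr_j(x),\qquad r_j(x)=O(|x|^2).$$

If $\sum\omega_jg_j(x)=0$ with $\omega>0$, then $\bar x=x+H(\omega)^{-1}\sum\omega_jH_jr_j(x)$ solves (3.1). We may take $r_j(x)\in E_I$. Factor $H_j=C_j^TC_j$ on $E_I$. Stack the $C_j$ into a matrix $C$, which has full column rank, and stack the vectors $C_jr_j(x)$ into a vector $b$. Then

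$$\bar x-x=(C^T\Omega C)^{-1}C^T\Omega b,$$

where $\Omega$ has the diagonal blocks $\omega_j\mathrm{Id}$. By Theorem 3.1, $\bar x-x=O(|x|^2)$, uniformly in $\omega$.

*Step 3: the contradiction.* Suppose also that $x\in U_\delta$, with parameter $\tau$. The error in Step 2 is $O(\tau^{2w_1})$. As $w_i<2w_1$, we get $\frac14\le\bar x_i/\tau^{w_i}\le4$ when $\delta$ is small. At such points, for small $\delta$, the unique monomial of least weight in $P_I$ dominates the others. So $P_I(\bar x)\neq0$, contrary to Step 1. ☐

**Lemma 3.3.** *The positive circuits of $g_1(x),\dots,g_q(x)$ are the same for all $x\in U_\delta$.*

*Proof.* Let $I$ be a positive circuit at $x\in U_\delta$. Its vectors span a subspace of $E_I$ of dimension $|I|-1$, so Lemma 3.2 gives $|I|=\dim E_I+1$. At nearby points the vectors still lie in $E_I$ and are therefore dependent. Their proper subfamilies remain independent, and the normalized relation varies continuously. Hence the set of points at which $I$ is a positive circuit is open in $U_\delta$.

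Now let $I$ be a positive circuit at each point of a sequence tending to $x\in U_\delta$. A limit of relations with coefficient sum one is a nonzero nonnegative relation at $x$. So some $J\subseteq I$ is a positive circuit at $x$. By openness, $J$ is dependent at late points of the sequence, and so $J=I$. The set is therefore also closed in $U_\delta$, which is connected. ☐

**3.2. A set that needs $2d$ variables.** We place $2^d$ arcs in the horn. Define a polynomial map $x=\Phi(u)$ by

$$\tau=u_1^2(1+u_2),\qquad x_2=\tau^{w_2}(1+u_1),\qquad x_i=\tau^{w_i}(1+u_i)\quad(i\ne2).$$

It has a rational inverse, given by $\tau=x_2/x_1$, $u_i=x_i\tau^{-w_i}-1$ for $i\ne2$, and $u_2=\tau/u_1^2-1$. Thus $K:=\mathbb R(x)=\mathbb R(u)$.

Fix positive numbers $\lambda_1,\dots,\lambda_d$ that are linearly independent over $\mathbb Q$. For $\sigma$ in the group $\{\pm1\}^d$, whose identity we denote by $+$, put

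$$\gamma_\sigma(\rho)=\Phi(\sigma_1\rho^{\lambda_1},\dots,\sigma_d\rho^{\lambda_d}).$$

For every $\delta>0$, these arcs lie in $U_\delta$ when $\rho>0$ is small.

A nonzero polynomial in $u$ has a unique monomial of least $\lambda$-weight. So for each nonzero $a\in K$ there are $c\ne0$ and $\alpha\in\mathbb Z^d$, independent of $\sigma$, with

$$a(\gamma_\sigma(\rho))\sim c\,\sigma^\alpha\rho^{\lambda\cdot\alpha}\qquad(\rho\to0^+). \tag{3.2}$$

Write $a>_\sigma0$ if $c\sigma^\alpha>0$. This defines $2^d$ orderings of the field $K$, which form a fan in the sense of [2, 4]. If $a>_+0$, then $\{\sigma:a>_\sigma0\}$ is a subgroup of index at most two.

**Example 3.1.** Write $u_i$ as a quotient of polynomials in $x$, and let $h_i$ be the product of the numerator and denominator. Then $h_i(\gamma_\sigma(\rho))$ has sign $\sigma_i$ for small $\rho$. By (3.2), there is an integer $N\ge1$ with $|\gamma_\sigma(\rho)|^{2N}=o(|h_i(\gamma_\sigma(\rho))|)$ for all $i$ and $\sigma$. Let $\beta$ exceed every $|h_i|$ on the unit sphere, and define

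$$S_d=\{x\in\mathbb R^d:\ |x|^2<4,\ \ h_i(x)+\beta|x|^{2N}>0\ \ (1\le i\le d)\}.$$

This set is bounded and basic open, and it contains the unit sphere. For all small $\rho$, it contains $\gamma_+(\rho)$ and none of the other points $\gamma_\sigma(\rho)$.

**Lemma 3.4.** *Let $c_1,\dots,c_l$ lie in a $k$-dimensional vector space over $K$. If they are balanced for $>_+$, then they are balanced for $>_\sigma$ for all $\sigma$ in a subgroup of index at most $2^k$.*

*Proof.* We use induction on $k$. The claim is trivial if all $c_i=0$. Otherwise some nonzero $c_i$ belongs to a positive circuit $J$ for $>_+$. The span $F$ of this circuit has dimension $f=|J|-1\ge1$. Normalize one coefficient of its relation to $1$. The other $f$ coefficients are positive for all $\sigma$ in a subgroup $\Gamma_1$ of index at most $2^f$. For these $\sigma$, every vector of $F$ is a nonnegative combination of the $c_j$, $j\in J$.

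The images of $c_1,\dots,c_l$ modulo $F$ are balanced for $>_+$. By induction they are balanced for all $\sigma$ in a subgroup $\Gamma_2$ of index at most $2^{k-f}$. For $\sigma\in\Gamma_1\cap\Gamma_2$, some strictly positive combination of the $c_i$ therefore lies in $F$. We cancel it by adding a nonnegative combination of the $c_j$, $j\in J$. ☐

**Theorem 3.5.** *Let $d\ge2$. If $S_d$ is a slice of the region $\mathcal W$ of any finite system of LMIs in $n$ variables, then $n\ge2d$. Hence the number $2d$ in Theorem 2.4 is optimal.*

*Proof.* Suppose that $S_d=\{x:(x,0)\in\mathcal W\}$ and $k=n-d<d$. Since $\mathcal R$ is convex and $S_d$ contains the unit sphere, $(0,0)\in\mathcal R$. So Lemma 3.3 applies.

The columns of $-M(x,0)$ are rational in $x$. Write them as $(g_j,v_j)\in K^d\times K^k$. If they are balanced for $>_\sigma$, evaluating the relation shows that $\gamma_\sigma(\rho)\in S_d$ for small $\rho$. If they are not, Stiemke's theorem over $(K,>_\sigma)$ gives a vector $s\in K^n$, and evaluating it shows that $\gamma_\sigma(\rho)\notin S_d$ for small $\rho$. By Example 3.1,

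$$\text{the columns }(g_j,v_j)\text{ are balanced for }>_\sigma\text{ if and only if }\sigma=+. \tag{3.3}$$

Let $\mathcal C$ be the set of positive circuits of $g_1,\dots,g_q$ over $(K,>_+)$. For $I\in\mathcal C$, let $\omega^I\in K^q$ be its relation, normalized to have one entry equal to $1$.

We claim that $\omega^I$ is positive on $I$ in all $2^d$ orderings. Nonzero minors stay nonzero along the arcs by (3.2), so $I$ is a positive circuit at $\gamma_+(\rho)$ for small $\rho$. By Lemma 3.3 it is also a positive circuit at $\gamma_\sigma(\rho)$. Its relation there is $\omega^I(\gamma_\sigma(\rho))$, which has an entry equal to $1$ and so is positive on $I$. This proves the claim.

By (3.3), the columns have a relation $\omega>_+0$. Choose $\epsilon\in K$ with $\epsilon>_+0$ and $\omega-\epsilon\sum_{I\in\mathcal C}\omega^I\ge_+0$. Decomposing this nonnegative relation of the $g_j$ into circuits gives

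$$\omega=\sum_{I\in\mathcal C}a_I\,\omega^I,\qquad a_I>_+0 .$$

It follows that the sets $I\in\mathcal C$ cover $\{1,\dots,q\}$, and that the vectors $c_I=\sum_j\omega^I_jv_j\in K^k$ are balanced for $>_+$.

Since $k<d$, Lemma 3.4 gives $\sigma\ne+$ and coefficients $a'_I>_\sigma0$ with $\sum_Ia_I'c_I=0$. Then $\omega'=\sum_Ia'_I\omega^I$ is a relation of the columns $(g_j,v_j)$. By the claim and the covering property, $\omega'>_\sigma0$. This contradicts (3.3). ☐

In particular, the planar set $S_2$ is a slice of a region in $\mathbb R^4$ but of no region in $\mathbb R^3$, despite the variety of slices found in Example 2.1.

## 4. SLICES FOR SMALL CONSTRAINTS

The constructions of Section 2 use large matrices. If only one constraint is nonlinear, size $2$ gives a convex region, while size $3$ already permits exponentially many components on a line.

**Proposition 4.1.** (a) *If one constraint is $2\times2$ and the others are linear, then $\mathcal W$ is convex.*

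(b) *For each $n\ge4$ there is a system satisfying Assumption 1.1, made of $3n-7$ linear constraints and one diagonal $3\times3$ LMI, whose region $\mathcal W$ meets a line in exactly $2^{n-3}$ disjoint open intervals.*

*Proof.* (a) Let $A(z)$ be the $2\times2$ constraint, and let $a_j$ be the gradients of the linear ones. A point $z\in\mathcal R$ is in $\mathcal W$ exactly when $-\nabla\det A(z)$ lies in the convex set $\{\sum_j\omega_ja_j:\omega>0\}$. The map $\nabla\det A$ is affine.

(b) We use the sawtooth approximation of the parabola due to Yarotsky [15], whose polyhedral form appears in [1]. Let $m=n-3$. For $y=(\eta,y_0,\dots,y_m)\in\mathbb R^{m+2}$, consider the $3m$ linear forms

$$y_i,\qquad 2y_{i-1}-y_i,\qquad 2\eta-2y_{i-1}-y_i\qquad(1\le i\le m). \tag{4.1}$$

On the cone $\mathcal K$ where they are all nonnegative, $0\le y_i\le\eta$ for $0\le i\le m$. Put

$$F(x,y)=x^2\eta-2xy_0+y_0-\sum_{i=1}^m4^{-i}y_i .$$

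For $\eta=1$, a telescoping sum gives

$$F=(x-y_0)^2+\sum_{i=1}^m4^{-i}(2y_{i-1}-y_i)(2-2y_{i-1}-y_i)+4^{-m}y_m(1-y_m).$$

For $y\in\mathcal K$ with $\eta=1$, every term is nonnegative. All of them vanish exactly when $y_0=x$, $y_i=\min(2y_{i-1},2-2y_{i-1})$ for each $i\geq1$, and $y_m\in\{0,1\}$. Hence, for $0<x<1$,

$$F(x,y)\le0\text{ for some }0\neq y\in\mathcal K\iff2^mx\in\mathbb Z. \tag{4.2}$$

By partial fractions, there are linear forms $\ell_1,\ell_2,\ell_3$ with

$$\sum_{a=1}^3\frac{\ell_a(y)}{x+a}=\frac{-F(x,y)}{(x+1)(x+2)(x+3)}. \tag{4.3}$$

In the variables $(x,t)\in\mathbb R\times\mathbb R^{m+2}$, impose $x>0$, $1-x>0$, the constraint $1+\ell(t)>0$ for each form $\ell$ in (4.1), and

$$\operatorname{diag}[\,x+1+\ell_1(t),\ x+2+\ell_2(t),\ x+3+\ell_3(t)\,]\succ0 .$$

The gradients of the linear constraints span $\mathbb R^n$. A recession direction of $\mathcal R$ has the form $(0,y)$ with $y\in\mathcal K$ and all $\ell_a(y)\ge0$. Then $F(\frac13,y)\le0$ by (4.3), so $y=0$ by (4.2). Thus Assumption 1.1 holds.

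For $0<x<1$, the inequality $s^TM(x,0)\ge0$ says that $s=(0,y)$ with $y\in\mathcal K$ and $F(x,y)\le0$. By Stiemke's theorem and (4.2), the slice $t=0$ of $\mathcal W$ is $(0,1)\setminus2^{-m}\mathbb Z$. ☐

In (b), $\mathcal R$ is the interior of a polytope, and the diagonal LMI is just three linear inequalities sharing one weight. If they are given separate weights, then $\mathcal W=\mathcal R$ by [11, Theorem 3.3].

## 5. CONCLUSION

Under Assumption 1.1, the slices of regions of weighted analytic centers are bounded, open and semialgebraic, and we have shown that there is no further restriction on them. The systems with $n+1$ constraints give exactly the bounded basic open sets. For these sets in $\mathbb R^d$, $d\ge2$, the number of variables needed in the worst case is exactly $2d$, and additional constraints do not reduce it.

For general bounded open semialgebraic sets with $d\ge2$, we have shown that the corresponding number lies between $2d$ and $(d+1)(2d+1)$. We have not determined its exact value.
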